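# Two-Sided Error Estimates for Mixed Finite Elements in Spatial Regression with PDE Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial regression with PDE penalization recovers a field from noisy point values by penalizing the misfit of an elliptic equation. Azzimonti, Nobile, Sangalli, and Secchi bounded the squared bias of its mixed finite element version by a discretization term plus a term of the order of the smoothing parameter $\lambda$. We prove a two-sided estimate, valid for each individual field, with constants independent of the mesh size $h$, of $\lambda\le1$, and of the sample size $n$. The locations are assumed to be evenly spread at a scale $\delta$. The estimate holds on Lipschitz polytopes of any dimension $d\ge2$, for coercive operators with bounded measurable coefficients, and on shape regular meshes. It requires either elements sufficiently larger than $\delta$, or $\delta\lesssim\lambda^{1/4}$ and elements above an explicit threshold. The threshold is not needed for $H^2$-regular problems on quasi-uniform meshes with $d\le3$. For smooth misfits and $h\lesssim\lambda^{1/4}$, the penalty term improves from $\lambda$ to $\lambda^{5/4}$, and to $\lambda^2$ under the adjoint boundary conditions; both orders are sharp. We also bound the variance from both sides. In the plane, when the field and the misfit are in $H^2$ and the adjoint boundary conditions hold, linear elements attain the mean square error $n^{-4/5}$.

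**Key words.** mixed finite element method, nonparametric regression, smoothing, sampling inequalities, saturation

**AMS subject classifications.** 65N30, 65N15, 62G08, 62G20

## 1. Introduction

This paper determines the order of the error of the finite element estimator used in spatial regression with PDE penalization (SR-PDE). The method estimates a field $f_0$ from $n$ noisy evaluations when physical considerations suggest that $f_0$ nearly solves an elliptic equation $Lf=u$. It adds the term $\lambda\|Lf-u\|_{L^2}^2$ to the least squares criterion and discretizes the result with equal order mixed finite elements. SR-PDE extends the spatial spline models of [12], and was introduced in [3] to estimate blood velocity fields.

The numerical analysis of the method is due to Azzimonti, Nobile, Sangalli, and Secchi [2]. Let $g_0=Lf_0-u$ be the true misfit, $(\hat f_h,\hat g_h)$ the estimator of degree $r$, and $\|\cdot\|_n$ the empirical seminorm. Their main result [2, Theorem 3] is

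$$
\begin{aligned}
&\|f_0-\mathbb E\hat f_h\|_n^2+\lambda\big(\|f_0-\mathbb E\hat f_h\|_{H^1}^2+\|g_0-\mathbb E\hat g_h\|_{L^2}^2\big)\\
&\qquad\le C\big\{h^{2r}\big[(1+\lambda)|f_0|_{W^{r+1,p}}^2+|g_0|_{H^r}^2\big]+\lambda\|g_0\|_{L^2}^2\big\}.
\end{aligned}\tag{1.1}
$$

It assumes $d\le3$, a convex domain, a fine quasi-uniform mesh, $W^{2,p}$ elliptic regularity with $p>d$, and $g_0=0$ on the Dirichlet boundary. The last term of (1.1) does not improve with the smoothness of $g_0$. Irregular domains, discontinuous coefficients, and the variance are left open in [2].

The closest later work is that of Arnone, Kneip, Nobile, and Sangalli [1], in two dimensions. For the infinite dimensional estimator they obtain bias bounds ranging from $\lambda^{1/2}$ to $\lambda$, according to the regularity of $g_0$. Their finite element analysis concerns linear elements with nodes at the data locations and gives the order $\lambda^{1/2}$, hence a mean square error $n^{-2/3}$. Chen, Zhang, and Zou [5] treat discretized inverse source problems with quasi-uniform locations. Their squared bias is again of order $\lambda$ plus the error of the forward solver. Minimax rates for related kernel estimators, without finite element discretization, appear in [7, 9]. To our knowledge, no lower bound matching (1.1) or a refinement of it has been given.

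We first replace (1.1) by an identity that holds for arbitrary locations (Theorem 1). Our main result, Theorem 2, concerns evenly spread locations and meshes compatible with them in the sense of Assumption 3. It shows that the bias, in a norm stronger than that of (1.1), is *equivalent* to the sum of an approximation error for $f_0$ and a $K$-functional of $g_0$. Convexity, elliptic regularity, quasi-uniformity, and the boundary condition on $g_0$ are not needed, unless the mesh is much finer than the data.

As a consequence, the last term of (1.1) becomes $\lambda(h+\lambda^{1/4})^{2t}$, with $t=\frac12,1,2$ under increasingly strong conditions on $g_0$. The finite element estimator therefore reaches the orders known from [1] for the infinite dimensional one. We prove that $t=\frac12$ is exact for $H^1$ misfits that do not vanish on the Dirichlet boundary, and that $t=2$ cannot be exceeded. Variance bounds then give the mean square error.

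Several ingredients come from elsewhere. The identity is a hypercircle argument in the spirit of Prager and Synge [11]. Sampling inequalities and eigenvalue counts are classical for smoothing splines [17], and are used in [5]. The $\lambda$-dependent norm is that of Schöberl and Zulehner [13] for optimal control. Saturation is familiar in Tikhonov regularization [8], and the distinction between coarse and fine meshes parallels the two regimes of penalized splines [6]. Here we prove the sampling inequality directly for the discrete operator, so that the estimator is never compared with the solution of a fourth order problem.

Section 2 defines the estimator, and section 3 treats arbitrary locations. Section 4 establishes the stability estimates. Section 5 proves the main theorem, and section 6 derives rates and lower bounds. Section 7 studies the variance and the mean square error. Section 8 lists some open questions.

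## 2. Finite element estimator for pointwise data

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope whose boundary is divided into Dirichlet, Neumann, and Robin parts $\Gamma_D,\Gamma_N,\Gamma_R$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $H^1_D$ for the functions in $H^1(\Omega)$ vanishing on $\Gamma_D$. The operator $Lf=-\operatorname{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+cf$ and the known square integrable data $u,\gamma_N,\gamma_R$ define

$$
a(f,v)=\int_\Omega(\mathbf K\nabla f\cdot\nabla v+\mathbf b\cdot\nabla f\,v+cfv)+\int_{\Gamma_R}\chi fv,
$$

$$
F(v)=\int_\Omega uv+\int_{\Gamma_N}\gamma_Nv+\int_{\Gamma_R}\gamma_Rv .
$$

**Assumption 1.** The coefficients $\mathbf K,\mathbf b,c,\chi$ are bounded and measurable. There is $\alpha>0$ such that $a(v,v)\ge\alpha\|v\|_{H^1}^2$ for all $v\in H^1_D$.

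The true field $f_0\in H^1(\Omega)\cap C(\bar\Omega)$ has known values on $\Gamma_D$ and satisfies

$$
a(f_0,v)=F(v)+(g_0,v)\qquad\forall v\in H^1_D,\tag{2.1}
$$

with unknown $g_0\in L^2(\Omega)$. We observe $z_i=f_0(\mathbf p_i)+\epsilon_i$ at fixed points $\mathbf p_1,\dots,\mathbf p_n\in\Omega$. The errors are independent, with mean zero and variance $\sigma^2$. Let $\mu_n$ be the empirical measure of the points, and let $(\cdot,\cdot)_n$ and $\|\cdot\|_n$ be the inner product and seminorm of $L^2(\mu_n)$.

Let $\mathcal T_h$ be a conforming, shape regular simplicial mesh for which $\Gamma_D$ is a union of faces. The largest and smallest of the element diameters $h_T$ are $h$ and $h_{\min}$. Let $V_h$ be the Lagrange space of degree $r\ge1$, with nodal interpolant $I_h$, and set

$$
V_h^0=V_h\cap H^1_D,\qquad V_h^\gamma=I_hf_0+V_h^0,\qquad N_h=\dim V_h^0 .
$$

The affine space $V_h^\gamma$ depends only on the Dirichlet data. We denote by $P_h$ the $L^2$ projection onto $V_h^0$.

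For $\varphi\in V_h^\gamma$ and $\psi\in V_h^0$, define $g_h(\varphi),L_h\psi,L_h^*\psi\in V_h^0$ by requiring, for all $v\in V_h^0$,

$$
(g_h(\varphi),v)=a(\varphi,v)-F(v),\qquad (L_h\psi,v)=a(\psi,v),\qquad (L_h^*\psi,v)=a(v,\psi).
$$

Then $g_h(\varphi+\psi)=g_h(\varphi)+L_h\psi$, and coercivity gives

$$
\alpha\|\psi\|_{H^1}^2\le\|L_h\psi\|\,\|\psi\|,\qquad \alpha\|\psi\|_{H^1}^2\le\|L_h^*\psi\|\,\|\psi\|.\tag{2.2}
$$

**Problem 1.** Given $0<\lambda\le1$, find $\hat f_h\in V_h^\gamma$ minimizing $J(f)=\|f-z\|_n^2+\lambda\|g_h(f)\|^2$, and set $\hat g_h=g_h(\hat f_h)$.

By (2.2), the form

$$
\langle\psi,v\rangle_J=(\psi,v)_n+\lambda(L_h\psi,L_hv)
$$

is an inner product on $V_h^0$, whose norm we write $\|\cdot\|_J$. Problem 1 therefore has a unique solution on every mesh. Its optimality conditions are the mixed system (5.2) of [2].

We put $f^*=\mathbb E\hat f_h$, $g^*=\mathbb E\hat g_h=g_h(f^*)$, and $\beta=f_0-f^*$. Taking expectations in the optimality conditions gives

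$$
\lambda(g^*,L_h\psi)=(\beta,\psi)_n\qquad\forall\psi\in V_h^0.\tag{2.3}
$$

We use throughout the notation

$$
\ell=\lambda^{1/4},\qquad\varrho=h+\ell,\qquad\|v\|_\lambda^2=\|v\|^2+\ell^2\|v\|_{H^1}^2 .
$$

The relation $A\lesssim B$ means $A\le CB$, and $A\simeq B$ means $A\lesssim B\lesssim A$. Unless stated otherwise, $C$ depends only on $\Omega$, $r$, the shape regularity, and the constants in the assumptions.

Besides the usual interpolation and inverse estimates [4], we need the Scott–Zhang operator $S_h:H^1(\Omega)\to V_h$ [14]. It maps $H^1_D$ into $V_h^0$ and satisfies

$$
\|v-S_hv\|+h\|v-S_hv\|_{H^1}\lesssim h^j\|v\|_{H^j},\qquad j=1,2.\tag{2.4}
$$

## 3. Bias of the estimator for arbitrary locations

The bias splits exactly into a discretization part and a penalty part.

**Theorem 1.** *Under Assumption 1, for all locations and all meshes,*

$$
\|\beta\|_n^2+\lambda\|g_0-g^*\|^2=\mathcal A_n^2+\mathcal K_n^2,\tag{3.1}
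$$

*where*

$$
\mathcal A_n^2=\min_{\varphi\in V_h^\gamma}\big\{\|f_0-\varphi\|_n^2+\lambda\|g_0-g_h(\varphi)\|^2\big\},\qquad
\mathcal K_n=\max_{0\ne\psi\in V_h^0}\frac{\lambda(g_0,L_h\psi)}{\|\psi\|_J}.
$$

*Proof.* The minimizer $\varphi_n$ in $\mathcal A_n$ satisfies

$$
(\varphi_n-f_0,\psi)_n+\lambda(g_h(\varphi_n)-g_0,L_h\psi)=0\qquad\forall\psi\in V_h^0 .
$$

The value of the minimized functional at $\varphi_n+\psi$ is thus $\mathcal A_n^2+\|\psi\|_J^2$. Let $e=f^*-\varphi_n$. Combining the last equation with (2.3) gives $\langle e,\psi\rangle_J=-\lambda(g_0,L_h\psi)$, so $\|e\|_J=\mathcal K_n$. Taking $\psi=e$ proves (3.1). ∎

*Remark 1.* Let $R_hf_0\in V_h^\gamma$ be the Galerkin solution of (2.1), so that $g_h(R_hf_0)=P_hg_0$. Since $\mathcal K_n^2\le\lambda\|P_hg_0\|^2$, we obtain

$$
\|\beta\|_n^2+\lambda\|g_0-g^*\|^2\le\|f_0-R_hf_0\|_n^2+\lambda\|g_0\|^2 .
$$

Moreover, (2.2) gives $\|\beta\|_{H^1}\le\|f_0-R_hf_0\|_{H^1}+\alpha^{-1}\|g_0-g^*\|$. Inserting the Galerkin error bounds used in [2] recovers (1.1) and the first estimate of [2, Theorem 4]. The terms involving derivatives of $g_0$ disappear, and only $g_0\in L^2(\Omega)$ is required.

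## 4. Stability analysis

To identify the order of the two terms in (3.1), we need the locations to explore the whole domain.

**Assumption 2.** There are $\delta\in(0,1]$ and $c_1,c_2>0$ such that $c_1\delta^d\le\mu_n(B(\mathbf x,\delta))\le c_2\delta^d$ for all $\mathbf x\in\Omega$.

Quasi-uniform locations satisfy this with $\delta\simeq n^{-1/d}$. Independent locations with a density bounded above and away from zero satisfy it with $\delta\simeq(\log n/n)^{1/d}$ and probability tending to one, by Chernoff's inequality and a union bound.

Set $\kappa=\max\{1,\delta/h_{\min}\}$ and

$$
\tau^2=\begin{cases}\delta^2(1+\log\kappa),&d=2,\\ \delta^2\kappa^{d-2},&d\ge3.\end{cases}
$$

**Assumption 3.** One of the following conditions holds, where $c_3>0$ is arbitrary and $c_0\in(0,1]$ is fixed in the proof of Lemma 2.

- **(a)** $\delta\le c_0h_{\min}$.
- **(b)** $\tau\le c_3\lambda^{1/4}$.
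- **(c)** $d\le3$, the mesh is quasi-uniform, and $h\le\delta\le c_3\lambda^{1/4}$. In addition, for every $g\in L^2(\Omega)$, the solution $w\in H^1_D$ of $a(w,\cdot)=(g,\cdot)$ satisfies $\|w\|_{H^2}\lesssim\|g\|$.

*Remark 2.* In the setting of [2], every mesh size is covered by (b) or (c) as soon as $\delta\lesssim\lambda^{1/4}$. Conditions (a) and (b) do not involve the operator. For quasi-uniform locations with $\delta\lesssim\lambda^{1/4}$, condition (b) asks for $\log(\delta/h_{\min})\lesssim n\lambda^{1/2}$ if $d=2$, and for $h_{\min}\gtrsim(n\lambda^{1/2})^{-1}$ if $d=3$.

Let $E$ be Stein's extension operator from $\Omega$ to $\mathbb R^d$, which is bounded on $L^2$, $H^1$, and $H^2$ [15]. For $v\in H^1(\Omega)\cap C(\bar\Omega)$ and $\mathbf x\in\Omega$, let $m_v(\mathbf x)$ be the mean of $Ev$ over $B_{\mathbf x}=B(\mathbf x,2\delta)$, and define

$$
\omega_v(\mathbf x)=\max_{\mathbf p_i\in B(\mathbf x,\delta)}|v(\mathbf p_i)-m_v(\mathbf x)| .
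$$

This quantity is subadditive in $v$.

**Lemma 1.** *Under Assumption 2,*

$$
\|v\|\lesssim\|v\|_n+\|\omega_v\|+\delta\|v\|_{H^1},\qquad\|v\|_n\lesssim\|v\|+\|\omega_v\|.\tag{4.1}
$$

*If $v\in V_h$, then $\|\omega_v\|\lesssim\tau\|v\|_{H^1}$.*

*Proof.* Put $\rho(\mathbf x)^2=\delta^{-d}\int_{B(\mathbf x,\delta)}v^2\,d\mu_n$. Since $|\Omega\cap B(\mathbf p_i,\delta)|\simeq\delta^d$, Fubini's theorem gives $\|\rho\|\simeq\|v\|_n$. Assumption 2 implies

$$
|m_v|\le c_1^{-1/2}\rho+\omega_v,\qquad\rho\le c_2^{1/2}(|m_v|+\omega_v).
$$

Together with the standard bounds $\|m_v\|\lesssim\|v\|$ and $\|v-m_v\|\lesssim\delta\|v\|_{H^1}$, this proves (4.1).

Now let $v\in V_h$, let $\mathbf p\in B(\mathbf x,\delta)$ lie in the element $T$, and put $s=\min\{\delta,h_T\}$. The simplex $S=\mathbf p+(s/h_T)(T-\mathbf p)$ is contained in $T$, is shape regular, and has diameter $s$. Since $v$ is a polynomial on $S$, the value $v(\mathbf p)$ differs from the mean of $v$ over $S$ by at most $Cs^{1-d/2}\|\nabla v\|_{L^2(S)}$.

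We pass from $S$ to $B_{\mathbf x}$ through the balls $B(\mathbf p,2^js)$ with $s\le2^js\le\delta$. Consecutive sets in this chain are nested and have comparable volumes. Applying the $L^1$ Poincaré inequality at each step and summing, we find that the means of $Ev$ over $S$ and $B_{\mathbf x}$ differ by at most

$$
C\int_{B_{\mathbf x}}\frac{|\nabla Ev(\mathbf y)|}{\max\{s,|\mathbf y-\mathbf p|\}^{d-1}}\,d\mathbf y .
$$

The integral over $B_{\mathbf x}$ of the squared kernel is at most $Cs^{2-d}$ if $d\ge3$, and $C(1+\log(\delta/s))$ if $d=2$. As $\delta/s\le\kappa$, the Cauchy–Schwarz inequality yields

$$
\omega_v(\mathbf x)^2\lesssim\tau^2\delta^{-d}\|\nabla Ev\|_{L^2(B_{\mathbf x})}^2 .
$$

Integration in $\mathbf x$ concludes the proof. ∎

**Lemma 2.** *Under Assumptions 1–3,*

$$
\|\psi\|_\lambda^2\lesssim\|\psi\|^2+\lambda\|L_h\psi\|^2\simeq\|\psi\|_J^2\qquad\forall\psi\in V_h^0.\tag{4.2}
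$$

*In cases (a) and (b), we also have $\|v\|_n\lesssim\|v\|_\lambda$ for all $v\in V_h$.*

*Proof.* By (2.2), for every $\varepsilon>0$,

$$
\ell\|\psi\|_{H^1}\le\varepsilon\|\psi\|+C_\varepsilon\ell^2\|L_h\psi\|.\tag{4.3}
$$

This gives the first inequality in (4.2).

In case (a) we have $\tau=\delta$, and the inverse inequality gives $\delta\|v\|_{H^1}\lesssim c_0\|v\|$ on $V_h$. We fix $c_0$ small enough to absorb this term in (4.1). Then $\|v\|_n\simeq\|v\|$ on $V_h$, and all claims follow.

In case (b), Lemma 1 gives $\|v\|_n\lesssim\|v\|_\lambda$ and $\|v\|\lesssim\|v\|_n+\ell\|v\|_{H^1}$ on $V_h$. We conclude by (4.3) with $\varepsilon$ small.

In case (c), let $g=L_h\psi$ and let $w\in H^1_D$ solve $a(w,\cdot)=(g,\cdot)$. Then $\psi$ is the Galerkin approximation of $w$, so

$$
\|w-\psi\|_{H^1}+\|\psi-I_hw\|_{H^1}\lesssim h\|g\| .
$$

We estimate separately the three terms of $\psi=(\psi-I_hw)+(I_hw-w)+w$.

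Quasi-uniformity and $d\le3$ imply $\tau h\lesssim\delta^2$. Hence Lemma 1 gives $\|\omega_{\psi-I_hw}\|\lesssim\delta^2\|g\|$.

Every element containing a point of $B(\mathbf x,\delta)$ lies in $B_{\mathbf x}$. Therefore

$$
\omega_{I_hw-w}(\mathbf x)\lesssim h^{2-d/2}|w|_{H^2(\Omega\cap B_{\mathbf x})}+|m_{I_hw-w}(\mathbf x)|,
$$

and $\|\omega_{I_hw-w}\|\lesssim(h^{2-d/2}\delta^{d/2}+h^2)\|g\|\lesssim\delta^2\|g\|$.

Finally, the scaled embedding $H^2(B_{\mathbf x})\subset L^\infty(B_{\mathbf x})$ gives

$$
\omega_w(\mathbf x)\lesssim\delta^{1-d/2}|Ew|_{H^1(B_{\mathbf x})}+\delta^{2-d/2}|Ew|_{H^2(B_{\mathbf x})},
$$

so that $\|\omega_w\|\lesssim\delta\|w\|_{H^1}+\delta^2\|w\|_{H^2}\lesssim\delta\|\psi\|_{H^1}+\delta^2\|g\|$.

Altogether $\|\omega_\psi\|\lesssim\ell\|\psi\|_{H^1}+\ell^2\|L_h\psi\|$, and (4.2) follows from (4.1) and (4.3). ∎

## 5. Bias of the finite element estimator

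We measure the bias by

$$
\mathcal B^2=\|\beta\|_n^2+\|\beta\|^2+\lambda^{1/2}\|\beta\|_{H^1}^2+\lambda\|g_0-g^*\|^2,
$$

which dominates the left-hand side of (1.1).

The penalty part is described by a $K$-functional that does not depend on the locations. For $g\in L^2(\Omega)$, set

$$
\mathcal K(g)^2=\min_{q\in V_h^0}\big\{\lambda\|g-q\|^2+\lambda^2\|L_h^*q\|^2\big\}.
$$

It is a seminorm in $g$, and

$$
\mathcal K(g)^2=\lambda\|g-P_hg\|^2+\mathcal K(P_hg)^2.\tag{5.1}
$$

For the discretization part, let $a_\lambda(f,v)=(f,v)+\ell^2a(f,v)$. This form is bounded on $H^1(\Omega)$ and coercive on $H^1_D$ with respect to $\|\cdot\|_\lambda$, uniformly in $\lambda$. Define $\varphi_\lambda\in V_h^\gamma$ by $a_\lambda(f_0-\varphi_\lambda,\psi)=0$ for all $\psi\in V_h^0$, and put

$$
\mathcal A=\|f_0-\varphi_\lambda\|_n+\|f_0-\varphi_\lambda\|_\lambda .
$$

Céa's argument gives

$$
\|\varphi_\lambda-v\|_\lambda\lesssim\|f_0-v\|_\lambda\qquad\forall v\in V_h^\gamma.\tag{5.2}
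$$

**Lemma 3.** *Under Assumptions 1–3, $\mathcal K_n\simeq\mathcal K(P_hg_0)$ and $\mathcal K(g^*)\lesssim\|\beta\|_n$.*

*Proof.* We claim that, for $g\in V_h^0$,

$$
\mathcal K(g)=\max_{0\ne\psi\in V_h^0}\frac{\lambda(g,L_h\psi)}{(\|\psi\|^2+\lambda\|L_h\psi\|^2)^{1/2}}.\tag{5.3}
$$

For every $q\in V_h^0$ we have $\lambda(g,L_h\psi)=\lambda(g-q,L_h\psi)+\lambda(L_h^*q,\psi)$. By the Cauchy–Schwarz inequality, the maximum is at most $\mathcal K(g)$.

The minimizer $q$ satisfies $g-q=\lambda L_hL_h^*q$. For $\psi=\lambda L_h^*q$, both $\lambda(g,L_h\psi)$ and $\|\psi\|^2+\lambda\|L_h\psi\|^2$ therefore equal $\mathcal K(g)^2$. This proves (5.3).

By Lemma 2, the denominator in (5.3) is equivalent to $\|\psi\|_J$. The first assertion follows by taking $g=P_hg_0$, and the second by taking $g=g^*$ and using (2.3). ∎

We can now state the main result.

**Theorem 2.** *Under Assumptions 1–3, for every field $f_0$ as in (2.1),*

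$$
\mathcal B\simeq\mathcal A+\mathcal K(g_0).\tag{5.4}
$$

*In cases (a) and (b), the first term is equivalent to a best approximation error:*

$$
\mathcal A\simeq\min_{v\in V_h^\gamma}\big\{\|f_0-v\|_n+\|f_0-v\|_\lambda\big\}.\tag{5.5}
$$

*The constants do not depend on $f_0$, $n$, $\delta$, $h$, or $\lambda$.*

*Proof.* Let $\zeta=f_0-\varphi_\lambda$ and $e=f^*-\varphi_\lambda\in V_h^0$. Then

$$
e=\zeta-\beta,\qquad L_he=g^*-g_h(\varphi_\lambda).\tag{5.6}
$$

The definition of $\varphi_\lambda$ and (2.1) give $g_h(\varphi_\lambda)=P_h(g_0+\lambda^{-1/2}\zeta)$. Consequently,

$$
\lambda^{1/2}\|g_0-g_h(\varphi_\lambda)\|\le\|\zeta\|+\lambda^{1/2}\|g_0-P_hg_0\|.\tag{5.7}
$$

The last term is bounded both by $\mathcal K(g_0)$ and by $\mathcal B$.

We begin with the upper bound. Choosing $\varphi=\varphi_\lambda$ in the definition of $\mathcal A_n$ and using (5.7), we get $\mathcal A_n\lesssim\mathcal A+\mathcal K(g_0)$. Theorem 1, Lemma 3, and (5.1) then yield

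$$
\|\beta\|_n+\lambda^{1/2}\|g_0-g^*\|\lesssim\mathcal A+\mathcal K(g_0).
$$

By (5.6) and (5.7), $\|e\|_J$ obeys the same bound. Lemma 2 now gives

$$
\|\beta\|_\lambda\le\|\zeta\|_\lambda+\|e\|_\lambda\lesssim\mathcal A+\mathcal K(g_0).
$$

For the lower bound, Lemma 3 and Theorem 1 give $\mathcal K(P_hg_0)\lesssim\mathcal K_n\le\mathcal B$. Hence $\mathcal K(g_0)\lesssim\mathcal B$ by (5.1).

Taking $v=f^*$ in (5.2), we obtain $\|e\|_\lambda\lesssim\mathcal B$, and so $\|\zeta\|_\lambda\lesssim\mathcal B$. By (5.6) and (5.7), also $\lambda^{1/2}\|L_he\|\lesssim\mathcal B$. Lemma 2 implies $\|e\|_n\lesssim\mathcal B$, and therefore $\|\zeta\|_n\le\|\beta\|_n+\|e\|_n\lesssim\mathcal B$. This proves (5.4).

In cases (a) and (b), Lemma 2 and (5.2) give

$$
\|\varphi_\lambda-v\|_n+\|\varphi_\lambda-v\|_\lambda\lesssim\|f_0-v\|_\lambda\qquad\forall v\in V_h^\gamma .
$$

The equivalence (5.5) follows from the triangle inequality. ∎

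*Remark 3.* The upper bound in (5.4) uses only the left inequality of Assumption 2. It thus allows arbitrary clustering of the locations.

*Remark 4.* In high dimension, some lower bound on the element size is unavoidable. Let $d\ge5$, let $u$ and the boundary data vanish, and fix $\lambda$ and distinct locations. On fine quasi-uniform meshes, a combination $\psi\in V_h^0$ of a bounded number of hat functions interpolates $f_0$ at the locations. It satisfies $\|L_h\psi\|=O(h^{d/2-2})$. Minimality gives $\|g^*\|\le\|L_h\psi\|$, so $f^*\to0$ in $H^1(\Omega)$ as $h\to0$, whatever the field $f_0$.

## 6. Convergence rates of the bias

We now evaluate the two terms of (5.4). Denote by $|f_0|_{k,p,h}$ the elementwise $W^{k,p}$ seminorm, which allows for kinks along interfaces resolved by the mesh. We distinguish four levels $t$ of regularity of the misfit.

| $t$ | Hypothesis on $g_0$ | $M_t$ |
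|---|---|---|
| $0$ | $g_0\in L^2(\Omega)$ | $\Vert g_0\Vert$ |
| $1/2$ | $g_0\in H^1(\Omega)$ | $\Vert g_0\Vert_{H^1}$ |
| $1$ | $g_0\in H^1_D$ | $\Vert g_0\Vert_{H^1}$ |
| $2$ | $g_0\in H^2(\Omega)\cap H^1_D$, and $a(v,g_0)=(w_0,v)$ for all $v\in H^1_D$, with $w_0\in L^2(\Omega)$ | $\Vert g_0\Vert_{H^2}+\Vert w_0\Vert$ |

The last hypothesis says that $L^*g_0\in L^2(\Omega)$ and that $g_0$ satisfies the adjoint boundary conditions.

**Lemma 4.** *Let Assumption 1 hold, let $\theta>0$ and $y\in L^2(\Omega)$, and let $\Lambda$ be $L_h$ or $L_h^*$. The solution $q\in V_h^0$ of $q+\theta^2\Lambda q=P_hy$ satisfies*

$$
\theta^2\|\Lambda q\|\le\|y-q\|\lesssim\|y-v\|+\theta\|v\|_{H^1}\qquad\forall v\in V_h^0 .
$$

*Proof.* The first inequality follows from $\theta^2\Lambda q=P_h(y-q)$. For $e=q-v$ we have

$$
\|e\|^2+\theta^2a(e,e)=(y-v,e)-\theta^2(\Lambda v,e)\le\|y-v\|\,\|e\|+C\theta^2\|v\|_{H^1}\|e\|_{H^1}.
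$$

Coercivity and the triangle inequality give the second one. ∎

**Theorem 3.** *Let Assumptions 1–3 hold. Let $2\le k\le r+1$ and $2\le p\le\infty$, with $k>d/p$. If $f_0$ is elementwise in $W^{k,p}$ and $g_0$ has regularity $t$, then*

$$
\mathcal A\lesssim h^{k-1}(\varrho+\tau)|f_0|_{k,p,h},\qquad\mathcal K(g_0)\lesssim\lambda^{1/2}\varrho^tM_t.\tag{6.1}
$$

*In cases (a) and (b), it follows that*

$$
\mathcal B^2\lesssim h^{2k-2}(h+\lambda^{1/4})^2|f_0|_{k,p,h}^2+\lambda(h+\lambda^{1/4})^{2t}M_t^2.\tag{6.2}
$$

*In case (c), the same holds with $h^{2k-4}(h+\lambda^{1/4})^4$ as the first factor. The bound on $\mathcal K(g_0)$ requires only Assumption 1.*

*Proof.* Let $v=I_hf_0$. The interpolation estimates give $\|f_0-v\|_\lambda\lesssim h^{k-1}\varrho\,|f_0|_{k,p,h}$ and

$$
\|f_0-v\|_{L^\infty(T)}\lesssim h_T^{k-d/p}|f_0|_{W^{k,p}(T)} .
$$

By Assumption 2, $\mu_n(T)\lesssim(h_T+\delta)^d$. Bounding the $L^2(\mu_n)$ norm by the $L^p(\mu_n)$ norm, we obtain

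$$
\|f_0-v\|_n\lesssim h^k(1+\delta/h)^{d/p}|f_0|_{k,p,h}\lesssim h^{k-1}(h+\tau)|f_0|_{k,p,h}.
$$

In cases (a) and (b), the bound on $\mathcal A$ follows from (5.5), and $\tau\lesssim\varrho$. In case (c), Lemma 1 and (5.2) give

$$
\|\varphi_\lambda-v\|_n\lesssim(1+\tau/\ell)\|f_0-v\|_\lambda .
$$

Since $\varrho\simeq\ell$ in this case, the same bound on $\mathcal A$ follows. Moreover $h\tau\lesssim\delta^2\lesssim\varrho^2$.

We turn to $\mathcal K(g_0)$. Lemma 4 with $\theta=\ell$ and $\Lambda=L_h^*$ shows that

$$
\mathcal K(g_0)\lesssim\lambda^{1/2}\big(\|g_0-v\|+\ell\|v\|_{H^1}\big)\qquad\forall v\in V_h^0 .
$$

For $t=0$ we take $v=0$, and for $t=1$ we take $v=S_hg_0$.

For $t=\frac12$, let $h\le\theta\le1+\operatorname{diam}\Omega$ and set

$$
\eta_\theta=\min\{1,\operatorname{dist}(\cdot,\partial\Omega)/\theta\},\qquad y_\theta=S_h(\eta_\theta g_0)\in V_h^0 .
$$

On a Lipschitz domain, the $L^2$ norm of $g_0$ over the boundary strip of width $\theta$ is at most $C\theta^{1/2}\|g_0\|_{H^1}$. Together with (2.4), this gives

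$$
\|g_0-y_\theta\|\lesssim\theta^{1/2}\|g_0\|_{H^1},\qquad\|y_\theta\|_{H^1}\lesssim\theta^{-1/2}\|g_0\|_{H^1}.\tag{6.3}
$$

We then take $v=y_\varrho$.

For $t=2$, let $q\in V_h^0$ solve $q+\ell^2L_h^*q=P_h(g_0+\ell^2w_0)$. Then $a_\lambda(\psi,g_0-q)=0$ for all $\psi\in V_h^0$. Céa's argument and (2.4) yield $\|g_0-q\|\lesssim h\varrho\|g_0\|_{H^2}$. The equation for $q$ gives

$$
\lambda\|L_h^*q\|\le\lambda^{1/2}\|g_0-q\|+\lambda\|w_0\| .
$$

This completes the proof of (6.1), and the bounds on $\mathcal B$ follow from Theorem 2. ∎

To show that these orders are attained, we quantify the cost of a boundary layer. In the rest of this section, constants may depend on $g_0$.

**Lemma 5.** *Let Assumption 1 hold, let $g_0\in H^1(\Omega)$ have nonzero trace on $\Gamma_D$, and let $C_1>0$. There are $c',\theta_0>0$ such that, whenever $h\le\theta\le\theta_0$ and $q\in V_h^0$,*

$$
\|g_0-q\|\le C_1\theta^{1/2}\quad\Longrightarrow\quad\|L_h^*q\|\ge c'\theta^{-3/2}.
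$$

*Proof.* The multiplicative trace inequality [10, Theorem 1.5.1.10] gives

$$
\|g_0\|_{L^2(\Gamma_D)}^2\lesssim\|g_0-q\|\,\|g_0-q\|_{H^1}.\tag{6.4}
$$

For small $\theta$, it follows that $\|q\|_{H^1}\ge c_4\theta^{-1/2}$ with $c_4>0$.

Let $M\ge1$, $M\theta\le1$, and $y=y_{M\theta}$. By (6.3),

$$
\alpha\|q\|_{H^1}^2\le(L_h^*q,q-y)+a(y,q)\le C(M\theta)^{1/2}\|L_h^*q\|+C(M\theta)^{-1/2}\|q\|_{H^1},
$$

with $C$ independent of $M$. Fix $M$ so that $CM^{-1/2}\le\alpha c_4/2$. The last term is then at most half the left-hand side, and the claim follows. ∎

**Theorem 4.** *Fix $f_0$, and let $h,\lambda\to0$ along a sequence satisfying Assumptions 1–3 with fixed constants. The following statements eventually hold.*

1. *If $g_0\ne0$ and $\mathcal A=o(\lambda^{1/2})$, then $\|\beta\|_n\gtrsim\lambda$.*
2. *If $g_0\in H^1(\Omega)$ has nonzero trace on $\Gamma_D$, $h\lesssim\lambda^{1/4}$, and $\mathcal A\lesssim\lambda^{5/8}$, then $\|\beta\|_n\simeq\lambda^{5/8}$.*
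3. *If $g_0\in H^1(\Omega)$ has nonzero trace on $\Gamma_D$ and the meshes are quasi-uniform, then $\mathcal K(g_0)\simeq\lambda^{1/2}(h+\lambda^{1/4})^{1/2}$.*

*Proof.* For statement 1, the bounds for $t=0$ and $t=1$ and the density of $H^1_D$ in $L^2(\Omega)$ give $\mathcal K(g_0)=o(\lambda^{1/2})$. Theorem 2 then shows that $g^*\to g_0$. Since $\|q\|\lesssim\|L_h^*q\|$ on $V_h^0$ and $\lambda\le1$, we have $\mathcal K(g^*)\gtrsim\lambda\|g^*\|$. Lemma 3 concludes the argument.

For statement 2, Theorems 2 and 3 give $\mathcal B\lesssim\lambda^{5/8}$, so $\|g_0-g^*\|\lesssim\ell^{1/2}$. Let $q$ be the minimizer in $\mathcal K(g^*)$. Lemma 3 implies $\|g^*-q\|\lesssim\ell^{1/2}$. We may therefore apply Lemma 5 with $\theta=\varrho\simeq\ell$, and find

$$
\|\beta\|_n\gtrsim\mathcal K(g^*)\ge\lambda\|L_h^*q\|\gtrsim\lambda\ell^{-3/2}=\lambda^{5/8}.
$$

For statement 3, the upper bound is (6.1). Let $q$ be the minimizer in $\mathcal K(g_0)$, so that $\|g_0-q\|\lesssim\varrho^{1/2}$. If $h\le\ell$, Lemma 5 gives $\mathcal K(g_0)\gtrsim\lambda\varrho^{-3/2}\simeq\lambda^{1/2}\varrho^{1/2}$.

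If $h>\ell$, then (2.4) and the inverse inequality for $S_hg_0-q$ give

$$
\|g_0-q\|_{H^1}\lesssim\|g_0\|_{H^1}+h^{-1}\|g_0-q\| .
$$

By (6.4), $\|g_0-q\|\gtrsim h^{1/2}$ for small $h$, which again gives the claim. ∎

*Remark 5.* A boundary error of order $h^{1/2}$ is anticipated in [2, Remark 4], but is not visible in the experiments of that paper. Statement 3 shows that this error is present with weight $\lambda^{1/2}$. It is dominated by the penalty bias as soon as $h<\lambda^{1/4}$.

## 7. Variance and mean square error

Let $\hat w=\hat f_h-f^*$. Set $\mathcal N=\min\{N_h,\lambda^{-d/4}\}$ if $d\le3$, and $\mathcal N=N_h$ otherwise.

**Theorem 5.** *Under Assumptions 1–3, $\mathbb E\|\hat w\|^2\lesssim\sigma^2\mathcal N/n$. In cases (a) and (b), the same bound holds for $\mathbb E\|\hat w\|_n^2$. Moreover, there is $\varrho_0>0$ such that, for $\varrho\le\varrho_0$,*

$$
\min\big\{\mathbb E\|\hat w\|^2,\ \mathbb E\|\hat w\|_n^2\big\}\gtrsim\frac{\sigma^2}{n\varrho^d}.
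$$

*In particular, for $d\le3$, quasi-uniform meshes, and $\varrho\le\varrho_0$, the $L^2$ variance has exact order $\sigma^2n^{-1}(h+\lambda^{1/4})^{-d}$.*

*Proof.* Choose a basis $\psi_1,\dots,\psi_{N_h}$ of $V_h^0$ that is orthonormal for $\langle\cdot,\cdot\rangle_J$ and orthogonal for $(\cdot,\cdot)_n$. Order it so that the numbers $\nu_j=\|\psi_j\|_n^2\in[0,1]$ are nonincreasing.

Since $\langle\hat w,\psi\rangle_J=(\epsilon,\psi)_n$, the coefficients of $\hat w$ in this basis are uncorrelated, with variances $\sigma^2\nu_j/n$. Thus

$$
\mathbb E\|\hat w\|^2=\frac{\sigma^2}n\sum_j\nu_j\|\psi_j\|^2,\qquad\mathbb E\|\hat w\|_n^2=\frac{\sigma^2}n\sum_j\nu_j^2.\tag{7.1}
$$

By Weyl's bound for the Neumann Laplacian, $\|v\|\lesssim j^{-1/d}\|v\|_{H^1}$ on a subspace of $H^1(\Omega)$ of codimension at most $j-1$. On its intersection with $V_h^0$, (2.2) gives

$$
\|\psi\|_{H^1}\lesssim j^{-1/d}\|L_h\psi\|,\qquad\|\psi\|\lesssim j^{-2/d}\|L_h\psi\| .
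$$

With $\xi_j=\lambda^{-1/2}j^{-2/d}$, we have on this intersection

$$
\|\psi\|^2\lesssim\xi_j^2\|\psi\|_J^2,\qquad\|\psi\|_\lambda^2\lesssim(\xi_j^2+\xi_j)\|\psi\|_J^2 .
$$

By the min-max principle and Lemma 2, the $j$th largest eigenvalue of $(\cdot,\cdot)$ relative to $\langle\cdot,\cdot\rangle_J$ is at most $C\min\{1,\xi_j^2\}$. The sum of these eigenvalues is $\sum_j\|\psi_j\|^2$. In cases (a) and (b), the same argument gives $\nu_j\lesssim\min\{1,\xi_j\}$. The upper bounds follow from (7.1), because

$$
\sum_{j\le N_h}\min\{1,\xi_j^2\}\lesssim\mathcal N .
$$

For the lower bound, let $M\ge1$, to be fixed below. If $M\varrho$ is small, $\Omega$ contains $j_0\gtrsim(M\varrho)^{-d}$ disjoint balls of radius $M\varrho$. Let $Y$ be the span of rescaled copies of a fixed smooth bump supported in these balls. Then $\|y\|_{H^1}\lesssim(M\varrho)^{-1}\|y\|$ on $Y$.

Put $\theta=M^{1/2}\varrho$, and associate with $y\in Y$ the solution $\psi\in V_h^0$ of $\psi+\theta^2L_h\psi=P_hy$. Lemma 4 with $v=S_hy$ gives $\|y-\psi\|\lesssim M^{-1/2}\|y\|$. For large $M$, we deduce

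$$
\theta^2\|L_h\psi\|\le\|y-\psi\|\le\tfrac12\|y\|\le\|\psi\| .
$$

These functions $\psi$ therefore form a space of dimension $j_0$, on which

$$
\|\psi\|_J^2-\|\psi\|_n^2=\lambda\|L_h\psi\|^2\le M^{-2}\|\psi\|^2\lesssim M^{-2}\|\psi\|_J^2 .
$$

The min-max principle gives $\lambda\|L_h\psi_j\|^2=1-\nu_j\lesssim M^{-2}$ for $j\le j_0$. Fixing $M$ large enough and using (4.2), we obtain $\nu_j\ge\frac12$ and $\|\psi_j\|\gtrsim1$ for these indices. Now (7.1) completes the proof. ∎

In the next statement, constants may depend on $f_0$ and $\sigma$.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\delta\lesssim(\log n/n)^{1/d}$. Let $f_0\in W^{k,p}(\Omega)$ and $g_0$ be as in Theorem 3, and let the meshes be quasi-uniform. For large $n$, the following bounds hold for both $\mathbb E\|\hat f_h-f_0\|^2$ and $\mathbb E\|\hat f_h-f_0\|_n^2$.*

1. *If $s=2+t\le k$ and $h\simeq\lambda^{1/4}\simeq n^{-1/(2s+d)}$, the error is $O(n^{-2s/(2s+d)})$.*
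2. *If $d\le3$, $r=1$, $t=2$, $h\simeq\delta$, and $\lambda\simeq n^{-4/(8+d)}$, the error is $O(n^{-8/(8+d)})$.*
3. *If $h\simeq n^{-1/(2k+d)}$ and $\lambda\lesssim h^{2k}$, the error is $O(n^{-2k/(2k+d)})$, with no condition on $g_0$ beyond $g_0\in L^2(\Omega)$.*

*Conversely, suppose that $k\ge3$, $\sigma>0$, and $g_0\in H^1(\Omega)$ has nonzero trace on $\Gamma_D$. Every sequence satisfying Assumption 3 with $h\lesssim\lambda^{1/4}\to0$ eventually has*

$$
\mathbb E\|\hat f_h-f_0\|_n^2\gtrsim n^{-5/(5+d)} .
$$

*Proof.* Condition (b) holds in the first two cases, and condition (a) in the third. By (6.2) and Theorem 5, the error is at most a constant times

$$
h^{2k-2}\varrho^2+\lambda\varrho^{2t}+\mathcal N/n .
$$

In the first and third cases we use $\varrho\simeq h$ and $\mathcal N\lesssim h^{-d}$, with $t=0$ in the third. In the second we use $\mathcal N\le\lambda^{-d/4}$ and $h\lesssim\lambda^{3/4}$, which holds because $1/d>3/(8+d)$ for $d\le3$.

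For the converse, Theorem 3 gives $\mathcal A\lesssim\varrho^3\lesssim\lambda^{5/8}$. Theorems 4 and 5 then bound the error from below by a multiple of $\ell^5+(n\ell^d)^{-1}$, which is at least of order $n^{-5/(5+d)}$. ∎

For integer $s$, the rate $n^{-2s/(2s+d)}$ is the optimal nonparametric rate for regression functions with $s$ derivatives [16]. The first choice attains it with $O(n^{d/(2s+d)})$ unknowns. The second covers quasi-uniform meshes with nodes at the data locations. In the plane it gives $n^{-4/5}$, in place of the finite element rate $n^{-2/3}$ of [1].

Comparing the third choice with the converse shows that refinement can be harmful. When $k\ge3$ and the misfit is an $H^1$ function that does not vanish on $\Gamma_D$, a coarse mesh with a small penalty converges strictly faster than every admissible choice with $h\lesssim\lambda^{1/4}\to0$.

## 8. Conclusion and future work

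For evenly spread locations and meshes satisfying Assumption 3, we have determined the bias of the finite element SR-PDE estimator up to constants. For $d\le3$ and quasi-uniform meshes, we have done the same for its $L^2$ variance when $h$ and $\lambda$ are small. Under conditions (a) or (b), the results cover nonconvex domains, discontinuous coefficients, transport terms, mixed boundary conditions, and graded meshes.

We do not claim that the threshold on $h_{\min}$ in condition (b) is sharp, although Remark 4 shows that some threshold is necessary for $d\ge5$. For locations concentrated on curves or leaving large gaps, Theorem 1 still applies, but we have not identified the order of its two terms. Finally, (5.5) shows that the discretization part of the bias is a best approximation error in the empirical seminorm and a reaction-diffusion norm. This suggests building the mesh adaptation proposed in [2] on error indicators for that norm.
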